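# Cycles of bounded length in the Fenchel problem of level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive function $\mu$ is called a $k$-multiplier of a pseudoconvex function $f$ if $\mu\nabla f$ is $k$-cyclically monotone. If an increasing transformation makes $f$ convex, then $f$ has $k$-multipliers for every $k$. We show that these necessary conditions form a strict hierarchy, already for polynomials in three variables. For $0<\alpha<1$, an explicit polynomial $f_\alpha$, pseudoconvex near the origin, has a $k$-multiplier near the origin if $\alpha<\sin(\pi/k)$, and has none if $\alpha>\sin(\pi/k)$. A second polynomial has $k$-multipliers for all $k$ on one ball, but is not convexifiable near its center. Three variables are needed: a real analytic pseudoconvex function of two variables with a 3-multiplier is convexifiable on every compact convex subset of its domain. In any dimension, if a real analytic pseudoconvex function is not convexifiable on some compact convex subset, then $\sup\mu/\inf\mu$ must grow at least as a power of $k$. For the second polynomial, a power of $k$ suffices.

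**Key Words.** Fenchel problem of level sets, convexifiable functions, pseudoconvexity, cyclic monotonicity, integrating factors.

## 1. Introduction

The Fenchel problem of level sets asks when a function with convex sublevel sets becomes convex after an increasing transformation $\phi$ of its values. Rapcsák (Ref. 1, Theorem 3.1) gave a mechanical answer for a class $H_{lL}$ of smooth pseudoconvex functions: $f$ has to be convex in time along every line segment traversed at a speed proportional to $\phi'(f)$. He asked how the assumptions of this result can be weakened.

We examine the assumption that the speed depends on the position only through the value of $f$. With an arbitrary speed $\mu$, the condition says that $\mu\nabla f$ is monotone, which is an inequality for pairs of points. One may hope to make up for the dropped assumption by imposing the corresponding inequality on triangles, or on closed polygons with $k$ vertices. We prove that triangles suffice for real analytic functions on compact convex subsets of the plane. In three variables, every additional vertex gives a strictly stronger condition, and all these conditions together still do not imply convexifiability, even for polynomials.

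Criteria for convexifiability are due to Fenchel (Ref. 2), Kannai (Ref. 3) and, without smoothness, Connell and Rasmusen (Ref. 4). Smooth nonconvexifiable examples can be found in Refs. 3 and 5. Rockafellar (Ref. 6) identified the cyclically monotone maps with the subsets of convex subdifferentials, and De Pascale and Pegon (Ref. 7) recently proved the quasiconvex analogue. Pseudomonotone operators were studied up to positive factors by Hadjisavvas (Ref. 8).

For a fixed map, the orders of cyclic monotonicity are separated by Asplund's rotations through the angle $\pi/k$ (Refs. 9, 10). Here, the map must be normal to a nested family of convex sets, and a lower bound has to exclude every positive factor, however irregular. We know of no earlier separation in this setting.

Section 2 gives an integral inequality satisfied by all multipliers of order at least three. Section 3 applies it to analytic functions. Section 4 contains the polynomial examples, which are the main results, and Section 5 lists some open questions.

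## 2. Multipliers of order $k$

Let $A\subseteq R^n$ be open and convex, and let $f\in C^2(A,R)$. Gradients are row vectors. We write $Hf(\mathbf u,\mathbf v)=\mathbf u^THf\,\mathbf v$ for the Hessian form at the point under consideration. The letters $c,C$ denote positive constants which may change from line to line, and $\theta=\pi/k$ throughout.

We use the following criterion (Ref. 11; Ref. 1, Theorem 2.1): $f$ is pseudoconvex iff its stationary points are local minimizers and $Hf(\mathbf v,\mathbf v)\ge0$ whenever $\nabla f\,\mathbf v=0$. The stationary points are then global minimizers. The class $H_{lL}$ consists of the functions for which $Hf+\psi\nabla f^T\nabla f$ is positive semidefinite with some locally Lipschitz $\psi$. In the rest of this section, $f$ is pseudoconvex.

**Definition 2.1.** The function $f$ is *convexifiable* on a convex set $K\subseteq A$ if $\phi\circ f$ is convex on $K$ for some strictly increasing $\phi:f(K)\to R$.

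**Definition 2.2.** Let $k\ge2$. A function $\mu:A\to(0,\infty)$ is a *$k$-multiplier* of $f$ on $A$ if

$$\sum_{i=1}^k\mu(\mathbf x_i)\nabla f(\mathbf x_i)(\mathbf x_{i+1}-\mathbf x_i)\le0 \tag{1}$$

for all $\mathbf x_1,\dots,\mathbf x_k\in A$, where $\mathbf x_{k+1}=\mathbf x_1$. Its *distortion* on $U\subseteq A$ is $\kappa(\mu,U)=\sup_U\mu/\inf_U\mu$.

No regularity is required of $\phi$ or $\mu$. Since points may be repeated, a $(k+1)$-multiplier is a $k$-multiplier.

If $\phi\circ f$ is convex on $A$, then a single $\mu$ is a $k$-multiplier for all $k$. Indeed, at a nonstationary point, a subgradient of $\phi\circ f$ is negative on every vector on which $\nabla f$ is negative, so it is a positive multiple of $\nabla f$. At a stationary point, zero is a subgradient. Adding the subgradient inequalities gives (1).

To see the link with Ref. 1, let $\mu>0$ be locally Lipschitz and consider the motion $\mathbf x+\varphi(t)\mathbf y$ given by

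$$\varphi'(t)=\frac{\mu(\mathbf x+\varphi(t)\mathbf y)}{\mu(\mathbf x)},\qquad \varphi(0)=0. \tag{2}$$

The time derivative of $f$ along it is a positive constant times $\mu\nabla f\,\mathbf y$. Hence $f$ is convex along all these motions iff $\mu$ is a 2-multiplier. Equation (32) of Ref. 1 is the case $\mu=\phi'\circ f$.

All our lower bounds come from the next theorem. Put

$$I_k(\mathbf w,\mathbf v)=Hf(\mathbf w,\mathbf w)+2\cos\theta\,Hf(\mathbf w,\mathbf v)+Hf(\mathbf v,\mathbf v). \tag{3}$$

**Theorem 2.1.** Let $k\ge3$, let $\mu$ be a $k$-multiplier of $f$ on $A$, and let $U\subseteq A$ be open.

(a) If the closure of $U$ is a compact subset of $A$ without stationary points, then $\kappa(\mu,U)<\infty$.

(b) Let $\mathbf x:[t_0,t_1]\to U$ be a $C^1$ curve with $f(\mathbf x(t))=t$, and let $\mathbf v(t)$ be continuous with $\nabla f(\mathbf x(t))\mathbf v(t)=0$. Then

$$\ln\kappa(\mu,U)\ge-\int_{t_0}^{t_1}I_k(\mathbf x'(t),\mathbf v(t))\,dt, \tag{4}$$

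where the Hessian is taken at $\mathbf x(t)$.

The proof integrates a differential inequality for $u=\ln\mu$ along the curve, as in the Harnack estimate of Li and Yau (Ref. 12). Two lemmas make this possible for irregular $\mu$.

**Lemma 2.1.** Let $\mu$ be a 2-multiplier. Then $u$ is bounded near every nonstationary point. If $\mathbf x(t)$ is a $C^1$ curve in $A$ on a compact interval, with $\nabla f(\mathbf x(t))\mathbf x'(t)>0$, then $u(\mathbf x(t))+Ct$ is nondecreasing for some $C$.

**Proof.** For $k=2$, (1) reads

$$\mu(\mathbf x)\nabla f(\mathbf x)(\mathbf z-\mathbf x)\le\mu(\mathbf z)\nabla f(\mathbf z)(\mathbf z-\mathbf x). \tag{5}$$

Let $\nabla f(\mathbf p)\ne0$, and fix $\mathbf q_\pm=\mathbf p\pm\varepsilon\nabla f(\mathbf p)^T$ with a small $\varepsilon>0$. For $\mathbf x$ near $\mathbf p$, apply (5) to the pairs $(\mathbf q_-,\mathbf x)$ and $(\mathbf x,\mathbf q_+)$. All coefficients of $\mu$ lie between two positive constants, so $c\mu(\mathbf q_-)\le\mu(\mathbf x)\le C\mu(\mathbf q_+)$.

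Next, apply (5) to $\mathbf x(t)$ and $\mathbf x(t+h)$ with a small $h>0$. Both coefficients are at least $ch$, and they differ by at most $Ch^2$, uniformly in $t$. Hence $u(\mathbf x(t+h))-u(\mathbf x(t))\ge-Ch$. □

**Lemma 2.2.** Let $\mu$ be a $k$-multiplier, $k\ge3$. At almost every nonstationary point, $u$ is differentiable and

$$(\nabla f\,\mathbf w)(\nabla u\,\mathbf w)+I_k(\mathbf w,\mathbf v)\ge0 \tag{6}$$

for all $\mathbf w,\mathbf v\in R^n$ with $\nabla f\,\mathbf v=0$.

**Proof.** By Mignot's theorem (Ref. 13), a monotone map on an open subset of $R^n$ is Fréchet differentiable almost everywhere. Let $\mathbf x$ be a nonstationary point at which $\mu\nabla f$ is differentiable. Then $\mu$ is differentiable at $\mathbf x$ as well. Put

$$\Lambda(\mathbf a,\mathbf b)=Hf(\mathbf a,\mathbf b)+(\nabla u\,\mathbf a)(\nabla f\,\mathbf b).$$

Applying (1) to points $\mathbf x+\varepsilon\mathbf a_i$ and letting $\varepsilon\to0$ gives $\sum_i\Lambda(\mathbf a_i,\mathbf a_{i+1}-\mathbf a_i)\le0$. For $\mathbf a_i=\cos(2i\theta)\mathbf a+\sin(2i\theta)\mathbf b$, this becomes Asplund's sector condition

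$$\Lambda(\mathbf a,\mathbf a)+\Lambda(\mathbf b,\mathbf b)\ge\cot\theta\,\big(\Lambda(\mathbf a,\mathbf b)-\Lambda(\mathbf b,\mathbf a)\big).$$

Take $\mathbf a=\mathbf w+\cos\theta\,\mathbf v$ and $\mathbf b=-\sin\theta\,\mathbf v$. The term $\cos\theta\,(\nabla u\,\mathbf v)(\nabla f\,\mathbf w)$ appears on both sides, and what remains is (6). □

**Proof of Theorem 2.1.** Part (a) follows from Lemma 2.1 by compactness.

For (b), note that $\nabla f\,\mathbf x'=1$ on the curve. For small $\mathbf h\in R^n$, the translate $\mathbf x(t)+\mathbf h$ lies in $U$, and $p_{\mathbf h}(t)=\nabla f(\mathbf x(t)+\mathbf h)\mathbf x'(t)$ is positive. The vector

$$\mathbf v_{\mathbf h}=\mathbf v-p_{\mathbf h}^{-1}\big(\nabla f(\mathbf x+\mathbf h)\mathbf v\big)\mathbf x'$$

is annihilated by $\nabla f(\mathbf x+\mathbf h)$.

By Fubini's theorem, for almost every small $\mathbf h$, Lemma 2.2 applies at $\mathbf x(t)+\mathbf h$ for almost every $t$. The increment of a nondecreasing function is at least the integral of its derivative. Therefore, by Lemma 2.1,

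$$\ln\kappa(\mu,U)\ge u(\mathbf x(t_1)+\mathbf h)-u(\mathbf x(t_0)+\mathbf h)\ge-\int_{t_0}^{t_1}p_{\mathbf h}^{-1}I_k(\mathbf x',\mathbf v_{\mathbf h})\,dt,$$

with the Hessian taken on the translate. The integrand converges uniformly to that of (4) as $\mathbf h\to0$. □

**Corollary 2.1.** Suppose that $f$ has no stationary points. Then $f\in H_{lL}$ iff every point has a convex neighborhood on which $f$ has a locally Lipschitz 3-multiplier.

**Proof.** If $f\in H_{lL}$, then $e^{rf}$ is convex near any given point for a large $r$, and $e^{rf}$ is itself a multiplier there.

Conversely, put $\mathbf N=\nabla f^T/|\nabla f|^2$ and apply (6) with $k=3$ to $\mathbf N$ and $\mathbf v/2$. Since $\nabla u$ is locally bounded, we get $Hf(\mathbf N+\mathbf v,\mathbf N+\mathbf v)\ge-C$ almost everywhere near the given point, for all $\mathbf v$ with $\nabla f\,\mathbf v=0$. By homogeneity and continuity, $Hf+C\nabla f^T\nabla f$ is positive semidefinite near that point. A partition of unity combines these constants into a smooth $\psi$. □

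## 3. Analytic functions

For analytic functions, a failure of convexifiability on a compact set is concentrated along one curve. This gives the following result, with no regularity assumption on the multipliers.

**Theorem 3.1.** Let $f$ be real analytic and pseudoconvex on an open convex set $A\subseteq R^n$. Suppose that $f$ is not convexifiable on some compact convex subset of $A$.

(a) There are $c,\gamma>0$ and an open set $U$, whose closure is a compact subset of $A$ without stationary points, such that $\kappa(\mu,U)\ge ck^\gamma$ for every $k\ge2$ and every $k$-multiplier $\mu$ on $A$.

(b) If $n=2$, then $f$ has no 3-multiplier on $A$.

We use the following facts about sets and functions definable in the structure $R_{\rm an}$ (Refs. 14, 15).

- Restrictions of analytic functions to compact polytopes in their domains are definable, and definability is preserved by first-order definitions.
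- A definable subset of $R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise $C^1$. On a one-sided neighborhood of a point, it has a convergent Puiseux expansion with finitely many negative powers.

**Lemma 3.1.** Under the assumptions of Theorem 3.1, there are an open interval $J_0$ with an endpoint $t_*$, constants $\nu<1$ and $M\ge1$, and $C^1$ maps $\mathbf x,\boldsymbol\xi:J_0\to R^n$ with the following properties. The curve $\mathbf x$ stays in a compact subset of $A$ without stationary points, and, with $s=|t-t_*|<1$,

$$f(\mathbf x(t))=t,\quad\nabla f\,\boldsymbol\xi=1,\quad Hf(\boldsymbol\xi,\boldsymbol\xi)\le-\frac cs,\quad|\mathbf x'|\le Cs^{-\nu},\quad|\boldsymbol\xi|\le Cs^{-M}. \tag{7}$$

**Proof.** Enlarge the given compact convex set to a compact polytope $K\subset A$, and let $J=f(K)$. Call $t\in J$ regular if it is not the value of $f$ at a stationary point. Only $\min J$ can fail to be regular. Following Fenchel (Ref. 2; see also Ref. 3), consider

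$$r(t)=\sup\Big(\{0\}\cup\{-\boldsymbol\xi^THf(\mathbf x)\boldsymbol\xi:\ \mathbf x\in K,\ f(\mathbf x)=t,\ \nabla f(\mathbf x)\boldsymbol\xi=1\}\Big).$$

This is a definable function with values in $[0,\infty]$.

Suppose that $|t-t_*|\,r(t)\to0$ as $t\to t_*$ in $J\setminus\{t_*\}$, for every regular $t_*$. Then $r$ is finite and continuous outside a finite set $E$, which we take to contain the endpoints of $J$. By the Puiseux expansion, $r$ is integrable near every regular value. Hence

$$\phi'(t)=\exp\Big(-\int_t^{\max J}r\Big)$$

defines a strictly increasing $\phi\in C^1(J)$.

At the points of $K$ where $f\notin E$, the Hessian of $\phi\circ f$ is $\phi'(f)\big(Hf+r(f)\nabla f^T\nabla f\big)$, which is positive semidefinite. On a segment in $K$, the analytic function $f$ is either constant or takes values in $E$ at finitely many points. Thus, the $C^1$ function $\phi\circ f$ is convex on $K$, a contradiction.

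Consequently, for some regular $t_*$ and some $c>0$, the definable set $\{t:|t-t_*|r(t)>c\}$ accumulates at $t_*$. It therefore contains an interval $J_0$ with endpoint $t_*$. A definable selection gives $\mathbf x$ and $\boldsymbol\xi$ with the first three properties in (7). After shrinking $J_0$, its closure consists of regular values, and the last two properties follow from the Puiseux expansions. Here $\nu<1$ because $\mathbf x$ is bounded. □

**Proof of Theorem 3.1.** Let $U$ be a small neighborhood of the compact set in Lemma 3.1.

(a) Take $\mathbf v=\boldsymbol\xi-\mathbf x'$. By (7),

$$I_k(\mathbf x',\mathbf v)=Hf(\boldsymbol\xi,\boldsymbol\xi)-2(1-\cos\theta)Hf(\mathbf x',\mathbf v)\le-\frac cs+Ck^{-2}s^{-2M}.$$

Fix a small $s_1>0$. For large $k$, apply (4) on the interval $k^{-1/M}\le s\le s_1$. This gives $\ln\kappa(\mu,U)\ge(c/M)\ln k-C$. The remaining values of $k$ are covered by $\kappa\ge1$.

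(b) Let $\mathbf N=\nabla f^T/|\nabla f|^2$, and let $\mathbf T$ be a continuous unit vector orthogonal to it along the curve. Write

$$\boldsymbol\xi=\mathbf N+a\mathbf T,\qquad\mathbf x'=\mathbf N+q\mathbf T,\qquad b=Hf(\mathbf N,\mathbf T),\qquad h=Hf(\mathbf T,\mathbf T)\ge0.$$

The functions $b$ and $Hf(\mathbf N,\mathbf N)$ are bounded. Keeping $c$ as in (7), we have $2ab+a^2h\le-c/(2s)$ for small $s$. It follows that $b\ne0$ and $h\le2sb^2/c$.

Take $\mathbf v=-\dfrac{c}{4sb}\mathbf T$. Since $2\cos(\pi/3)=1$,

$$
\begin{aligned}
I_3(\mathbf x',\mathbf v)&=Hf(\mathbf N,\mathbf N)+2qb+q^2h-\frac{c(b+qh)}{4sb}+\frac{c^2h}{16s^2b^2}\\
&\le-\frac c{8s}+C(1+|q|+sq^2).
\end{aligned}
$$

The last term is integrable at $s=0$, because $|q|\le Cs^{-\nu}$ with $\nu<1$. By (4), a 3-multiplier would have infinite distortion on $U$, contrary to Theorem 2.1(a). □

**Corollary 3.1.** A real analytic pseudoconvex function of two variables is convexifiable near a point iff it has a 3-multiplier near that point.

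## 4. Polynomials in three variables

In this section, points are written as $X=(x,y,z)$, and all balls are open and centered at the origin. Define

$$f_\alpha=z+y^2+x^4+x^2z^2+x^2y^8+\alpha xy^3z, \tag{8}$$

$$g=z+y^2+x^4+x^2(z+y^2-y^4)^2+x^2y^{16}+xy^6(z+y^2-y^4). \tag{9}$$

**Theorem 4.1.** Let $0<\alpha<1$ and $k\ge2$. The polynomial $f_\alpha$ is pseudoconvex and has no stationary points on some ball.

(a) If $\alpha<\sin(\pi/k)$, then $f_\alpha$ has a continuous $k$-multiplier on some ball.

(b) If $\alpha>\sin(\pi/k)$, then $f_\alpha$ has no $k$-multiplier on any ball.

In particular, if $\sin(\pi/(k+1))<\alpha<\sin(\pi/k)$, then near the origin there is a $k$-multiplier but no $(k+1)$-multiplier.

**Theorem 4.2.** There are a ball $B$ and constants $C,p>0$ such that $g$ is pseudoconvex without stationary points on $B$, and the following hold.

(a) For every $k\ge2$, $g$ has a continuous $k$-multiplier $\mu_k$ on $B$ with $\kappa(\mu_k,B)\le Ck^p$.

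(b) For every ball $U\subseteq B$, there is $c_U>0$ such that, for all $k\ge2$, every $k$-multiplier $\mu$ on $U$ satisfies $\kappa(\mu,U)\ge c_Uk^2$. Moreover, $g$ is not convexifiable on any ball.

The two polynomials are treated together. For $j\in\{1,2\}$, put

$$
\begin{gathered}
\zeta=z+y^2-y^{2j},\qquad P=x^4+x^2(\zeta^2+y^{8j})+\alpha xy^{3j}\zeta,\\
\sigma=\zeta+P,\qquad f=z+y^2+P=\sigma+y^{2j}.
\end{gathered}\tag{10}
$$

Then $f=f_\alpha$ for $j=1$. For $j=2$, we always take $\alpha=1$, so that $f=g$. A dot denotes the derivative in the direction of an arbitrary vector $V$; for example, $\dot f=\dot\sigma+2jy^{2j-1}\dot y$. Define $\rho(0,s)=0$ and

$$\rho(y,s)=\frac{y^{6j}}{s^2+y^{8j}}\le y^{-2j},\qquad y\ne0. \tag{11}$$

Unless arguments are shown, functions of $(y,s)$ are evaluated at $(y,\sigma)$.

The proofs rest on two lemmas. The first locates the failure of convexity in a thin layer around the surface $\sigma=0$. The second builds a multiplier which increases quickly across this layer.

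**Lemma 4.1.** For every $\varepsilon>0$, there is a ball on which

$$Hf(V,V)\ge(2-\varepsilon)\dot y^2-\Big[\Big(\frac{\alpha^2}2+\varepsilon\Big)\rho+\varepsilon\Big]\dot\sigma^2\qquad\text{for all }V. \tag{12}$$

**Proof.** At the origin, $Hf(V,V)=2\dot y^2$. Elsewhere, $r=(6x^2+\zeta^2+y^{8j})^{1/2}$ is positive, and $|x|,|\zeta|,y^{4j}\le r$. Regard $P$ as a polynomial in $(x,y,\zeta)$. As $X\to0$, direct differentiation gives

$$P_{xx}=2r^2,\qquad P_{x\zeta}=\alpha y^{3j}+o(r),\qquad P_x=O(r^3+|y|^{3j}r),$$

$$P,\ P_y,\ P_{xy}=o(r),\qquad P_\zeta,\ P_{yy},\ P_{y\zeta},\ P_{\zeta\zeta}=o(1).$$

Since $y^{6j}\le y^{2j}r$, we also have $y^{3j}P_x=o(r^2)$.

Put $Q=r^2\dot x^2+\dot y^2+\dot\sigma^2$. From

$$\dot\zeta=\frac{\dot\sigma-P_x\dot x-P_y\dot y}{1+P_\zeta},$$

we get $\dot\zeta^2=O(Q)$. Also, $H\zeta(V,V)=O(\dot y^2)$. Hence, uniformly in $V$,

$$
\begin{aligned}
Hf(V,V)&=2\dot y^2+2r^2\dot x^2+2\alpha y^{3j}\dot x\dot\zeta+o(Q)\\
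&=2\dot y^2+2r^2\dot x^2+\frac{2\alpha y^{3j}}{1+P_\zeta}\dot x\dot\sigma+o(Q).
\end{aligned}
$$

Completing the square in $\dot x$ yields

$$Hf(V,V)\ge(2-o(1))\dot y^2-\Big[\Big(\frac{\alpha^2}2+o(1)\Big)\frac{y^{6j}}{r^2}+o(1)\Big]\dot\sigma^2.$$

Finally, $\sigma=\zeta+o(r)$ implies $\sigma^2+y^{8j}\le(1+o(1))r^2$, so $y^{6j}/r^2\le(1+o(1))\rho$. □

Fix a smooth $\chi_0:R\to[0,1]$ which equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $0<\eta\le1/4$.

- If $j=1$, let $B$ be the ball of radius $\eta$, and let $\chi=1$.
- If $j=2$, let $B$ be any ball of radius at most 1, and let $\chi(y)=\chi_0(y/\eta)$.

Define $m(0,s)=0$ and

$$m(y,s)=\chi(y)\,y^{2j}\arctan\frac{s}{y^{4j}},\qquad y\ne0. \tag{13}$$

This function is continuous, and $m_s=\chi\rho$.

**Lemma 4.2.** For all $\beta,\delta>0$, there is $\eta_0>0$ with the following property. Let $k\ge2$, $\eta\le\eta_0/k$ and

$$a\ge\delta+\frac{2\beta j^2\eta^{2j-2}}{\sin^2\theta}. \tag{14}$$

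Suppose that $\phi\in C^2(R)$ satisfies $\phi'(f)\ge3/4$ on $B$, and that

$$(\phi'(f)+\lambda)Hf(V,V)+\phi''(f)\dot f^2+\beta\chi\rho\,\dot\sigma^2\ge2a\dot y^2+\dot\sigma^2 \tag{15}$$

on $B$, for all $V$ and all $|\lambda|\le\eta$. Then

$$\mu=\phi'(f)+2\beta m(y,\sigma)$$

is a continuous $k$-multiplier of $f$ on $B$, and $|\mu-\phi'(f)|\le1/4$.

**Proof.** The constants in this proof depend only on $\beta$ and $\chi_0$.

(I.) *Estimates in two variables.* The image of $B$ under $(y,\sigma)$ lies in a rectangle $\Pi$. We take $\Pi=\{|y|\le\eta,\ |s|\le C\eta\}$ if $j=1$, and $\Pi=\{|y|\le1,\ |s|\le C\}$ if $j=2$. Put

$$\Psi(y,s)=\int_0^sm(y,\tau)\,d\tau,\qquad e=2jy^{2j-1}m-\Psi_y.$$

On functions of $w=s/y^{4j}$, the operator $y\partial_y$ acts as $-4jw\partial_w$. The functions $(w\partial_w)^l\arctan w$ and $(y\partial_y)^l\chi$, $l\le2$, are bounded independently of $\eta$. Thus, $|\partial_y^lm|\le C|y|^{2j-l}$ for $l\le2$ and $y\neq0$. Since $m$ vanishes on the part of $\Pi$ where $|y|>\eta$, we obtain

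$$|m|\le C\eta^2,\qquad|m_y|\le C\eta,\qquad|\Psi_{yy}|\le C\eta\qquad\text{on }\Pi\cap\{y\ne0\}. \tag{16}$$

Moreover, $\Psi$, $m$ and $\Psi_y$ tend to zero uniformly as $y\to0$. Hence $\Psi\in C^1(\Pi)$, and $\Psi_y$ is Lipschitz with constant $C\eta$. For small $\eta_0$, we have $2\beta|m|\le\eta\le1/4$, so $\mu$ is positive.

By continuity, it is enough to prove (1) for points with $y\ne0$. Let $X,\tilde X\in B$ be two such points. Write $\Delta$ for the increment from $X$ to $\tilde X$, and a tilde for values at $\tilde X$. Put

$$d=\Psi(y,\tilde\sigma)-\Psi(y,\sigma)-m(y,\sigma)\Delta\sigma=\int_\sigma^{\tilde\sigma}\big(m(y,s)-m(y,\sigma)\big)\,ds.$$

Inserting the factor $y^{2j}m_s\in[0,1]$ into the integral gives the usual cocoercivity estimate

$$d\ge\tfrac12y^{2j}\big(m(y,\tilde\sigma)-m(y,\sigma)\big)^2.$$

To estimate $\Delta e$, change first $\sigma$ and then $y$. Together with (16), this gives

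$$|\Delta e|\le2\sqrt2\,j\eta^{j-1}\sqrt d+C\eta(|\Delta y|+|\Delta\sigma|). \tag{17}$$

(II.) *An inequality for one edge.* Let $V=\tilde X-X$, and let $\lambda_0$ be the value of $\beta m$ at $X$. Let $F(\tau)$, $0\le\tau\le1$, be the value of

$$\phi(f)+\lambda_0f+\beta\Psi(y,\sigma)$$

at $X+\tau V$. The function $F$ is $C^1$. Except for at most one value of $\tau$, where $y=0$, it is $C^2$ and

$$
\begin{aligned}
F''={}&(\phi'(f)+\lambda_0+\beta m)Hf(V,V)+\phi''(f)\dot f^2+\beta\chi\rho\,\dot\sigma^2\\
&+2\beta m_y\dot y\dot\sigma+\beta\big(\Psi_{yy}-2j(2j-1)y^{2j-2}m\big)\dot y^2.
\end{aligned}
$$

By (15) and (16), $F''\ge(2a-C\eta)\dot y^2+\frac12\dot\sigma^2$ if $\eta_0$ is small.

Here $\dot y=\Delta y$, and $\dot\sigma$ is a polynomial in $\tau$ of degree at most 17. All norms on the space of such polynomials are equivalent, so $\int_0^1(1-\tau)\dot\sigma^2d\tau\ge2c_0(\Delta\sigma)^2$ with an absolute constant $c_0>0$. Integrating twice, we get

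$$F(1)-F(0)-F'(0)\ge(a-C\eta)(\Delta y)^2+c_0(\Delta\sigma)^2. \tag{18}$$

With $\mu,\nabla f,m,e,\Psi_y$ evaluated at $X$, we have

$$F'(0)=\mu\nabla f\,V-\beta e\,\Delta y,\qquad F(1)-F(0)=\Delta\big(\phi(f)+\beta\Psi\big)+\beta m\,\Delta f.$$

Let $W=(\Delta y)^2+(\Delta\sigma)^2$. By the definition of $d$ and the Lipschitz bound on $\Psi_y$,

$$m\Delta\sigma=\Delta\Psi-d-\big(\Psi(\tilde y,\tilde\sigma)-\Psi(y,\tilde\sigma)\big)=\Delta\Psi-d-\Psi_y\Delta y+O(\eta W).$$

Adding $m\Delta(y^{2j})=2jy^{2j-1}m\Delta y+O(\eta W)$ gives

$$m\Delta f=\Delta\Psi-d+e\Delta y+O(\eta W).$$

Substitution into (18) yields

$$\mu\nabla f\,V\le\Delta\big(\phi(f)+2\beta\Psi\big)-\beta d+2\beta e\Delta y-a(\Delta y)^2-c_0(\Delta\sigma)^2+C\eta W. \tag{19}$$

(III.) *Summation over a cycle.* For a cycle of $k$ points, put

$$D=\sum d_i,\qquad Y=\Big(\sum(\Delta y_i)^2\Big)^{1/2},\qquad Z=\Big(\sum(\Delta\sigma_i)^2\Big)^{1/2}.$$

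The discrete Wirtinger inequality (Ref. 16) states that a $k$-periodic sequence $(e_i)$ with mean $\bar e$ satisfies

$$4\sin^2\theta\sum(e_i-\bar e)^2\le\sum(\Delta e_i)^2.$$

Using $\sum\Delta y_i=0$, (17) and $\sin\theta\ge2/k$, we obtain

$$
\begin{aligned}
2\beta\sum e_i\Delta y_i&\le\frac{\beta Y}{\sin\theta}\Big(2\sqrt2\,j\eta^{j-1}\sqrt D+C\eta(Y+Z)\Big)\\
&\le\beta D+\frac{2\beta j^2\eta^{2j-2}}{\sin^2\theta}Y^2+Ck\eta(Y^2+Z^2).
\end{aligned}
$$

The first term on the right of (19) sums to zero around the cycle. By (14), the left side of (1) is therefore at most

$$-(\delta-Ck\eta)Y^2-(c_0-Ck\eta)Z^2.$$

This is nonpositive if $\eta_0$ is small. □

**Proof of Theorems 4.1 and 4.2.**

(I.) *Pseudoconvexity.* Near the origin, $\partial f/\partial z=1+P_\zeta>0$. If $\dot f=0$, then $\dot\sigma=-2jy^{2j-1}\dot y$, and (11) gives $\rho\dot\sigma^2\le4j^2y^{2j-2}\dot y^2$. By Lemma 4.1, $Hf(V,V)$ is then at least $(2-2\alpha^2-o(1))\dot y^2$ for $j=1$, and at least $(2-o(1))\dot y^2$ for $j=2$. Both polynomials are thus pseudoconvex on a small ball.

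(II.) *Proof of Theorem 4.1(a).* Since $\alpha<\sin\theta$, there is $\varepsilon\in(0,1/2)$ such that (14) holds with

$$j=1,\qquad\beta=\frac{\alpha^2}2+2\varepsilon,\qquad a=1-\varepsilon,\qquad\delta=\varepsilon.$$

Take $\phi(t)=t+t^2$. On the ball of radius $\eta$,

$$\phi'(f)+\lambda=1+O(\eta),\qquad\phi''(f)\dot f^2=2\dot\sigma^2+O(\eta)(\dot y^2+\dot\sigma^2).$$

Hence (12) implies (15) for small $\eta$, and Lemma 4.2 applies.

(III.) *Proof of Theorem 4.2(a).* By Lemma 4.1 with $\varepsilon=1/2$, choose a ball $B$ of radius at most $1/10$ on which

$$Hg(V,V)\ge\dot y^2-(\rho+1)\dot\sigma^2. \tag{20}$$

Put $L=517$. Shrink $B$ so that part (I) applies and $3/4\le\exp(4Lg)\le2$ on $B$. This ball does not depend on $\eta$ or $k$. With $t_+=\max(t,0)$, let

$$G=\{|y|<\eta/2,\ |\sigma|<y^4/2\},\qquad\omega(t)=1+\frac{t_+}{t^2+\eta^8}.$$

Let $\rho_0$ equal $\rho$ on $G$ and zero elsewhere, and put $\rho_1=\rho-\rho_0$.

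We claim that $\rho_1+3\le L\omega(g)$ on $B$. This is clear on $G$. If $|\sigma|\ge y^4/2$, it follows from $\rho\le4y^4$. In the remaining case, $|y|\ge\eta/2$ and $y^4/2<g<3y^4/2$, so

$$\frac g{g^2+\eta^8}\ge\frac1{517y^4}\ge\frac\rho L.$$

Since $\dot\sigma=\dot g-4y^3\dot y$, the claim and (11) give

$$(\rho_1+3)\dot\sigma^2\le2L\omega(g)\dot g^2+32(y^2+3y^6)\dot y^2\le2L\omega(g)\dot g^2+\tfrac12\dot y^2.$$

Together with (20), this yields

$$Hg(V,V)+2L\omega(g)\dot g^2+\rho_0\dot\sigma^2\ge\tfrac12\dot y^2+2\dot\sigma^2. \tag{21}$$

Define $\phi$ by

$$\phi'(t)=\exp(4Lt)\big(1+t_+^2/\eta^8\big)^{2L},$$

so that $\phi''=4L\omega\phi'$. On $B$, we have $\phi'(g)\ge3/4$, and hence $1/2\le\phi'(g)+\lambda\le2\phi'(g)$ for $|\lambda|\le1/4$. On $G\cap B$, we have $\chi=1$ and $0<g<\eta^4$, so $\phi'(g)+\lambda\le\beta:=2^{2L+2}$.

The left side of (15) is therefore at least $\phi'(g)+\lambda$ times the left side of (21). Thus, (15) holds with $a=1/8$.

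Take $\delta=1/16$ and $\eta=\eta_1/k$, with a small $\eta_1>0$ independent of $k$. Condition (14) holds because $8\beta\eta^2/\sin^2\theta\le2\beta\eta_1^2$. Lemma 4.2 gives a $k$-multiplier on $B$ with $1/2\le\mu_k\le Ck^{16L}$.

(IV.) *Proof of the lower bounds.* For small $t>0$, let $X(t)$ be the point with

$$x=0,\qquad\zeta=0,\qquad y=t^{1/(2j)}.$$

Then $f(X(t))=t$, and $X(t)\to0$ as $t\to0$. Describe vectors by their components $(\dot x,\dot y,\dot\zeta)$, and put $\ell=2jy^{2j-1}$. The first derivatives of $P$ vanish at $X(t)$, and there

$$\dot f=\dot\zeta+\ell\dot y,\qquad Hf(V,V)=2\dot y^2+2y^{8j}\dot x^2+2\alpha y^{3j}\dot x\dot\zeta.$$

We have $X'=(0,1/\ell,0)$. For a constant $q$, the vector

$$\mathbf v=q\Big(-\frac{\alpha}{2y^{5j}},\,-\frac1\ell,\,1\Big)$$

satisfies $\nabla f\,\mathbf v=0$, and

$$I_k(X',\mathbf v)=\frac{2(1-2q\cos\theta+q^2)}{\ell^2}-\frac{\alpha^2q^2}{2t}. \tag{22}$$

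Let $j=1$ and $\alpha>\sin\theta$, which forces $k\ge3$. Here $\ell^2=4t$. With $q=1/\cos\theta$, (22) becomes

$$I_k=-\frac{\alpha^2-\sin^2\theta}{2t\cos^2\theta}.$$

Its integral diverges to $-\infty$ at $t=0$. By (4), a $k$-multiplier on a ball would have infinite distortion on every smaller ball. This contradicts Theorem 2.1(a) and proves Theorem 4.1(b).

Let $j=2$. Here $\ell^2=16t^{3/2}$, and with $q=1$,

$$I_k\le\frac{\theta^2}{8t^{3/2}}-\frac1{2t}.$$

Let $U$ be any open subset of the domain of a $k$-multiplier $\mu$ which contains the arc $\{X(t):0<t\le t_1\}$. For large $k$, (4) on $[\theta^4,t_1]$ gives

$$\ln\kappa(\mu,U)\ge\frac12\ln\frac{t_1}{\theta^4}-\frac14. \tag{23}$$

Thus, $\kappa(\mu,U)\ge c_Uk^2$, the small values of $k$ being covered by $\kappa\ge1$.

If $g$ were convexifiable on a ball, one $\mu$ would be a $k$-multiplier for all $k$. Its distortion on a smaller ball would be finite by Theorem 2.1(a), contrary to (23). This proves Theorem 4.2(b). □

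By Corollary 2.1, the multipliers of order $k\ge3$ in these theorems cannot be chosen Lipschitz near the origin. Moving the origin to the boundary gives an example within the class considered in Ref. 1.

**Corollary 4.1.** On the open half-ball $A=B\cap\{y>0\}$, the polynomial $g$ belongs to $H_{lL}$ and has a $C^1$ $k$-multiplier for every $k\ge2$, but it is not convexifiable on $A$.

**Proof.** By (20), (11) and $\dot\sigma^2\le2\dot g^2+32y^6\dot y^2$, we can take $\psi=2(y^{-4}+1)$. The multipliers constructed in part (III) are $C^1$ for $y>0$.

Suppose that $\phi\circ g$ is convex on $A$ with $\phi$ strictly increasing, and let $\mu\nabla g$ be a selection of its subgradients. Fix a small $y_0>0$. Since $g(0,y_0,z)=z+y_0^2$, the function $\phi$ is convex and strictly increasing on a neighborhood of zero. Its difference quotients near zero therefore lie between two positive constants.

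The subgradient inequality in the directions $\pm(0,0,1)$ shows that $\mu$ lies between the same constants on $U=A\cap\{|g|<2t_1\}$, for small $t_1$. This set contains the arc $\{X(t):0<t\le t_1\}$, so (23) fails for large $k$, a contradiction. □

## 5. Concluding remarks

In the characterization of Ref. 1, the speed in (2) is a function of the value of $f$. Corollary 4.1 shows that this requirement cannot be replaced by cycle inequalities of any bounded length, even if a $C^1$ speed is available for each length.

For real analytic pseudoconvex functions near a point, the dividing dimension is determined. In the plane, cycles of length three decide convexifiability. In dimension three, and in higher dimensions by adding dummy variables, the conditions are all different and are not sufficient even jointly. Theorem 4.2 also shows that the power growth in Theorem 3.1(a) cannot be replaced by superpolynomial growth.

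The following questions are not settled here.

(Q1) Does $f_\alpha$ have a $k$-multiplier near the origin when $\alpha=\sin(\pi/k)$ and $k\ge3$?

(Q2) Does Corollary 3.1 hold for $C^\infty$ functions?

(Q3) Near a nonstationary point, does a uniform upper bound on the right side of (4) imply the existence of a $k$-multiplier?

(Q4) Is the least distortion of the $k$-multipliers of $g$ equal to $k^{2+o(1)}$?
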